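# Principal Trinary-Projection Directions with Dimension-Free Approximation Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the problem of finding a direction in $\{-1,0,1\}^d$ along which a data set has the largest variance. Wang et al. showed that enumerating the $i$ leading axes loses at most $R_i$, the total variance of the other axes. We give a deterministic algorithm with running time $3^i$ times a polynomial and approximation ratio $\frac14\Lambda+O(\Lambda^{2/3})$, where $\Lambda=\ln(3+\min\{k,\,d/k,\,r,\,R_i/(i\,\mathrm{OPT})\})$. Here OPT is the optimal variance, $k$ is the number of nonzero weights in an optimal direction, and $r$ is the rank of the covariance matrix. In polynomial time the ratio is at most $(\frac18+o(1))\ln d$, half that of eigenvector rounding. Assuming that noisy planted sparse vectors are hard to detect, the coefficient $\frac14$ of $\ln(d/k)$ is optimal, and the coefficient $\frac18$ of $\ln d$ cannot be lowered below $\frac1{12}$. Assuming instead that 3SAT has no $2^{O(n^c)}$-time algorithm for some $c>0$, no polynomial-time algorithm has ratio $o(\ln d/\ln\ln d)$.

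**Index Terms**—Trinary-projection trees, maximum variance, semidefinite programming, hardness of approximation.

## 1 Introduction

Spatial partition trees are a standard tool for nearest neighbor search. A KD tree splits along a coordinate axis, which makes branching cheap. A PCA tree splits along the direction of largest variance, which tends to give more compact cells. The trinary-projection (TP) tree of Wang et al. [21] lies between the two. Its directions have weights $-1$, $0$ and $1$, so a projection needs only additions and subtractions.

Building a node of a TP tree is an optimization problem: given the covariance matrix $\mathbf C$ of its points, maximize $\mathbf w^T\mathbf C\mathbf w/\|\mathbf w\|_2^2$ over nonzero $\mathbf w\in\{-1,0,1\}^d$. This paper determines more precisely how well the maximum, denoted OPT, can be approximated. We first review the known guarantees, which are collected in Table 1, and then describe our approach.

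**TABLE 1.** Guarantees for the principal trinary-projection direction. The function $\psi(M)=(\frac14+o(1))\ln M$ is defined in Equation 2.

| method | time | guarantee |
|---|---|---|
| coordinate-wise enumeration [21] | $3^i\,\mathrm{poly}$ | additive loss $R_i$ |
| cardinality-wise enumeration [15], [21] | $d^{O(i)}\,\mathrm{poly}$ | additive loss $R_i$ |
| level-set rounding [5] | poly | ratio $O(\ln^2 d)$ |
| eigenvector thresholding, cf. [17] | poly | ratio $\frac14\ln d+O(1)$ |
| this paper, $i=1$ | poly | ratio $(\frac18+o(1))\ln d$ |
| this paper, any $i$ | $3^i\,\mathrm{poly}$ | ratio $\psi(\min\{k,d/k,r,R_i/(i\,\mathrm{OPT})\})$ |

### 1.1 Related Work

#### 1.1.1 Enumeration

Theorem 1 of [21] states that the best direction on the $i$ axes of largest variance has variance at least $\mathrm{OPT}-R_i$. Theorem 2 of [21] gives the same bound for the best direction with at most $i$ nonzero weights. Both bounds are empty once $R_i\geqslant\mathrm{OPT}$, as happens when the variance is spread over many axes.

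#### 1.1.2 Spectral Rounding

Our problem is the positive semidefinite case of QP-Ratio, for which Bhaskara et al. [5] gave an $O(\ln^2d)$ approximation. Bollobás and Nikiforov [9], Bilu and Linial [8], and Lev [17] compared spectral norms with their discrete analogues. Lev's bound loses a single logarithm, of a parameter determined by the absolute row and column sums.

The best worst-case ratio we know of comes from thresholding a top eigenvector. It equals $\sum_{t\leqslant d}(\sqrt t-\sqrt{t-1})^2=\frac14\ln d+O(1)$, and we regard it as folklore. No analysis that compares the output with the top eigenvalue can improve the constant. Indeed, in Lev's example $\mathbf C=\mathbf x\mathbf x^T$ with $x_j=j^{-1/2}$, the eigenvalue exceeds $\ln d$ while $\mathrm{OPT}\leqslant4$.

#### 1.1.3 Hardness

Bhaskara et al. [5] proved NP-hardness for indefinite matrices. Adding a multiple of the identity transfers this to the exact version of our problem, but does not preserve approximation ratios. Inapproximability is known for related operator norms [7] and for subspace distortion [6]. The latter work also examines a vector at many scales.

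### 1.2 Our Approach

We replace the top eigenvalue by a semidefinite relaxation. It combines a pairwise constraint of [5] with a row-wise form of the $\ell_1$ constraint used for sparse PCA [11]. The key observation is that two axes interact weakly when their diagonal entries in the relaxation differ by a factor above $k$. Only a logarithmic range $\ln k$ of scales can then act together. A separate argument bounds the relevant range by $\ln(d/k)$, and one of $k$ and $d/k$ is at most $\sqrt d$. To handle the axes of small variance, we enumerate over a weighted sample of them.

Several ingredients are borrowed. Sorting to find a trinary vector is the basic step of the semidiscrete decomposition [16]. Lev [17] cuts an eigenvector into magnitude bands and bounds their interaction, and we do the analogous thing to a semidefinite solution. Rounding with four-wise independent signs appears in [3], and the sampling step is a form of Maurey's method [20].

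## 2 Definition

### 2.1 Principal Trinary-Projection Direction

The input is a nonzero rational positive semidefinite matrix $\mathbf C$ of order $d\geqslant2$ and rank $r$. For the analysis, write $\mathbf C=\mathbf A^T\mathbf A$, where $\mathbf A$ has columns $\mathbf a_1,\dots,\mathbf a_d$. Unmarked norms are Euclidean. Let $\mathcal T=\{-1,0,1\}^d\setminus\{\mathbf 0\}$, and define
$$h(\mathbf w)=\frac{\|\mathbf A\mathbf w\|^2}{\|\mathbf w\|^2},\qquad \mathrm{OPT}=\max_{\mathbf w\in\mathcal T}h(\mathbf w).\tag{1}$$
The *cardinality* of a direction is its number of nonzero weights.

### 2.2 Residual Variance and Approximation Ratio

Order the axes so that $C_{11}\geqslant\dots\geqslant C_{dd}$. Let $\mathcal T_i$ be the set of directions supported on the first $i$ axes, and let $R_i=\sum_{j>i}C_{jj}$. Our ratios are expressed through the increasing function
$$\psi(M)=\tfrac14\ln(M+3)+c_0\big(\ln(M+3)\big)^{2/3},\tag{2}$$
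where $c_0$ is a sufficiently large absolute constant.

## 3 Construction

The algorithm tests a list of directions and returns the best one. To *round* a real vector means to test, for each $t$ up to its cardinality, the direction that keeps the signs of its $t$ entries of largest magnitude and is zero elsewhere. The vectors to be rounded come from the columns of $\mathbf C$ and from the two sources described next.

### 3.1 Semidefinite Relaxation

For an integer $k$ and an interval $I$ of consecutive axes, the problem $\mathrm{SDP}(k,I)$ is
$$\begin{aligned}\max\ &\textstyle\sum_{j,l\in I}C_{jl}W_{jl}\\ \text{s.t. }&\mathbf W\succeq0,\quad \operatorname{tr}\mathbf W\leqslant k,\\ &|W_{jl}|\leqslant W_{jj}\leqslant1,\quad \textstyle\sum_{l\ne j}|W_{jl}|\leqslant kW_{jj}.\end{aligned}\tag{3}$$
If $\mathbf u\in\mathcal T$ is supported on $I$ and has cardinality at most $k$, then $\mathbf u\mathbf u^T$ is feasible.

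Factor a solution as $\mathbf W=\boldsymbol\Xi\boldsymbol\Xi^T$. Its *samples* are the vectors $\mathbf y=\boldsymbol\Xi\boldsymbol\epsilon$, where $\boldsymbol\epsilon$ ranges over a polynomial-size space of four-wise independent uniform signs [2]. A *run* is a set $U\subseteq I$ that is consecutive when $I$ is sorted by $W_{jj}$. We write $\mathbf y_U$ for $\mathbf y$ with the entries outside $U$ set to zero.

### 3.2 Sampled Enumeration

Fix a prime $P\in[d,2d]$. For $\theta>0$ and $j>i$, let
$$\pi_j=\min\{1,(\lfloor PC_{jj}/\theta\rfloor+1)/P\}.$$
Each pair $(s_0,s_1)\in\mathbb Z_P^2$ defines a *pool*, consisting of the axes $j>i$ with $(s_0+s_1j\bmod P)<P\pi_j$. A random pool contains axis $j$ with probability $\pi_j$, and these events are pairwise independent. Algorithm 1 enumerates short signed combinations within every pool.

**Algorithm 1** Scale-wise rounding

```
Procedure ScaleWiseRounding(matrix C, integer i)
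 1. test every direction in T_i;
 2. round every column of C;
    /* Semidefinite relaxation */
 3. for each k in 1..d and each interval I do
 4.     solve SDP(k, I);
 5.     round y_U for each sample y and each run U;
 6. end for
    /* Sampled enumeration */
 7. for each θ = 2^s C_11 in [C_11/(64d), d C_11], s an integer, and each pool do
 8.     list the trinary vectors z on the pool by increasing cardinality,
        stopping after 3^i (2d+1)^4 of them;
 9.     for each listed z, set y_j = z_j/π_j on the pool and 0 elsewhere, and round Cy;
10. end for
11. return the tested direction with the largest h;
```

### 3.3 Approximation Quality

The following theorem is our main result. All proofs are given in the supplemental material after the references.

**Theorem 1.** *For $1\leqslant i\leqslant d$, Algorithm 1 is deterministic and runs in time $3^i$ times a polynomial in the input size. Its output $\hat{\mathbf w}$ satisfies $h(\hat{\mathbf w})\geqslant\max_{\mathcal T_i}h$. For every $\mathbf u\in\mathcal T$ with cardinality $k$ and $h(\mathbf u)>0$,*
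$$h(\mathbf u)\leqslant\psi\Big(\min\Big\{k,\ \frac dk,\ \frac{R_i}{i\,h(\mathbf u)}\Big\}\Big)\,h(\hat{\mathbf w}).$$
*Moreover, $\mathrm{OPT}\leqslant\psi(r)\,h(\hat{\mathbf w})$.*

The output therefore inherits the additive bound of [21]. Where that bound is empty, the loss now grows only with the logarithm of $R_i/(i\,\mathrm{OPT})$. For example, $i=\lceil\ln d\rceil$ gives a constant ratio in polynomial time whenever $R_i=O(\mathrm{OPT}\cdot\ln d)$.

Taking $i=1$ and using $\min\{k,d/k\}\leqslant\sqrt d$ gives the following.

**Corollary 1.** *In deterministic polynomial time one can find a direction whose variance is within a factor $\frac18\ln d+O((\ln d)^{2/3})$ of OPT. For every $k$, the same direction is within a factor $\psi(k)$ of the best direction of cardinality at most $k$.*

## 4 Analysis

### 4.1 Construction Time Complexity

Line 1 tests fewer than $3^i$ directions. Lines 3–6 solve $O(d^3)$ semidefinite programs and round polynomially many vectors for each. Lines 7–10 consider $O(d^2\ln d)$ pools and round at most $3^i(2d+1)^4$ vectors for each. Each rounding takes polynomial time.

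### 4.2 Numerical Precision

The proofs are written for an exact solution and factorization of Equation 3. Rational approximations suffice, for the following reason.

The feasible set is bounded, has a polynomial-time separation oracle, and contains a ball of inverse polynomial radius around $\mathbf I/(2d)$. Its optimum is at least $\max_{j\in I}C_{jj}$. The ellipsoid method [14] therefore gives a feasible rational $\mathbf W$ within a factor $1-1/d$ of the optimum. Rounding down the square roots in an $LDL^T$ factorization gives a rational $\boldsymbol\Xi$ with $(1-1/d)\mathbf W\preceq\boldsymbol\Xi\boldsymbol\Xi^T\preceq\mathbf W$.

The proofs then hold with $h(\hat{\mathbf w})$ multiplied by $(1-1/d)^{-2}$. All ratios involved are $O(\ln d)$, so $c_0$ absorbs this factor.

## 5 Discussion

### 5.1 The Leading Constant

We first compare Theorem 1 with a well-studied detection problem. Fix $\kappa,\delta>0$ and $0<\sigma<1$, and let $\rho=N^{-\kappa}$ and $n=\lfloor N^{1-\delta}\rfloor$. We observe $N$ independent vectors in $\mathbb R^n$.

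- In the *null* case they are standard Gaussian.
- In the *planted* case there is a hidden uniformly random unit vector $\mathbf v$. Each observation is standard Gaussian on $\mathbf v^\perp$. Its independent component along $\mathbf v$ is $\sqrt{1-\sigma^2}\,\eta+\sigma g$, where $g$ is standard Gaussian and $\eta$ equals $\pm\rho^{-1/2}$ with probability $\rho/2$ each and is zero otherwise.

The *planted sparse vector hypothesis* says that if $\kappa+\delta<\frac12$, then no randomized polynomial-time algorithm distinguishes the two cases with error probability $o(1)$. It is unproved, but is supported by low-degree and statistical-query lower bounds [10], [12], [18]. The noise is needed because lattice reduction solves the noiseless problem [22].

**Theorem 2.** *Assume the planted sparse vector hypothesis, and fix $\varepsilon_0>0$. No polynomial-time algorithm returns a direction $\hat{\mathbf w}$ with either of the following guarantees on all inputs:*

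1. *$h(\mathbf u)\leqslant\big((\frac14-\varepsilon_0)\ln(d/k)+O(1)\big)h(\hat{\mathbf w})$ for all $k$ and all $\mathbf u\in\mathcal T$ of cardinality $k$;*
2. *$\mathrm{OPT}\leqslant\big((\frac1{12}-\varepsilon_0)\ln d+O(1)\big)h(\hat{\mathbf w})$.*

Under this hypothesis, the dependence on $d/k$ in Theorem 1 is asymptotically optimal, including its constant. The ratio $\frac18\ln d$ is asymptotically within a factor $3/2$ of optimal.

### 5.2 Worst-Case Hardness

A nearly logarithmic lower bound also follows from a worst-case assumption. The reduction itself is unconditional. It encodes assignments by signs and checks clauses with Hadamard transforms, as in [1]. It then takes a tensor power, as is common for operator norms [7].

**Theorem 3.** *Let a 3-CNF formula have $m$ clauses, each on three distinct variables, and let $L\geqslant2$ be an integer. One can construct a rational positive semidefinite matrix of order $d=7^L\binom{15m+L}{L}$, in time polynomial in $d$, with these properties. If the formula is satisfiable, then $\mathrm{OPT}\geqslant L-1$. If every assignment violates at least $\gamma m>0$ clauses, then $\mathrm{OPT}\leqslant1936/\gamma$.*

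**Corollary 2.** *Suppose that, for some $c>0$, 3SAT instances of size $n$ cannot be solved in deterministic time $2^{O(n^c)}$. Then no deterministic polynomial-time algorithm approximates OPT within a factor $o(\ln d/\ln\ln d)$.*

This assumption is a weak form of the exponential time hypothesis; see [19] for lower bounds from such subexponential assumptions. Taking $L=\lceil\varepsilon m\rceil$ in Theorem 3 also shows that a ratio $o(\ln d)$ would solve gap 3SAT in time $2^{\delta m}$ for every $\delta>0$. That is the negation of Gap-ETH [13], a much stronger hypothesis on which we do not rely.

### 5.3 Limitations

Our guarantees concern the variance of one split, and we make no claim about the query time of the tree. The output may have more nonzero weights than the direction it is compared with. The polynomial in the running time is large, and we have not run experiments.

## 6 Conclusion

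We have strengthened the additive guarantee for trinary-projection directions to a ratio that is logarithmic in the smallest of $k$, $d/k$, the rank and the normalized residual variance. The worst-case ratio is asymptotically half that of eigenvector rounding. Under the planted sparse vector hypothesis, the best polynomial-time coefficient of $\ln d$ lies between $\frac1{12}$ and $\frac18$. Its exact value remains open.

## Supplemental Material

### A Proof of Theorem 1

Let $\alpha=h(\hat{\mathbf w})$. Line 1 gives $\alpha\geqslant\max_{\mathcal T_i}h\geqslant C_{11}$. Every tested direction $\mathbf w$ satisfies $\|\mathbf A\mathbf w\|\leqslant\sqrt\alpha\,\|\mathbf w\|$. For a vector $\mathbf y$, let $N_{\mathbf y}(t)=\#\{j:|y_j|>t\}$.

#### A.1 Rounding

**Lemma 1.** *(a) If $\mathbf y$ is rounded, then $\|\mathbf A\mathbf y\|\leqslant\sqrt\alpha\int_0^\infty\sqrt{N_{\mathbf y}(t)}\,dt$.*

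*(b) If $\mathbf C\mathbf y$ is rounded, then every $\mathbf z$ satisfies $\sum_l|(\mathbf C\mathbf y)_l\,z_l|\leqslant\|\mathbf A\mathbf y\|\sqrt{\alpha\|\mathbf z\|_\infty\|\mathbf z\|_1}$.*

*Proof.* (a) Let $\mathbf w^t$ keep the signs of the entries with $|y_j|>t$. It is either zero or tested, and $\mathbf y=\int_0^\infty\mathbf w^t\,dt$. Apply the triangle inequality.

(b) The sum of the $s$ largest magnitudes in $\mathbf C\mathbf y$ equals $\mathbf w^T\mathbf C\mathbf y$, where $\mathbf w$ is zero or a tested direction of cardinality at most $s$. This sum is thus at most $\sqrt{\alpha s}\,\|\mathbf A\mathbf y\|$. Hence
$$\sum_l|(\mathbf C\mathbf y)_l\,z_l|=\int_0^{\|\mathbf z\|_\infty}\sum_{l:|z_l|>t}|(\mathbf C\mathbf y)_l|\,dt\leqslant\sqrt\alpha\,\|\mathbf A\mathbf y\|\int_0^{\|\mathbf z\|_\infty}\sqrt{N_{\mathbf z}(t)}\,dt.$$
Finish by Cauchy–Schwarz, using $\int N_{\mathbf z}=\|\mathbf z\|_1$. ∎

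For a computed solution $\mathbf W$, write $p_j=W_{jj}$ and $Q(U)=\sum_{j,l\in U}C_{jl}W_{jl}$.

**Lemma 2.** *Let $U$ be a run and let $0<a\leqslant b$. Suppose that $p_j\leqslant b$ on $U$, that $\sum_Up_j\leqslant\mu$, and that $|U|\leqslant\mu/a$. Then*
$$Q(U)\leqslant\alpha\mu\Big(3+\tfrac12\sqrt{\ln(b/a)}\Big)^2.$$

*Proof.* A random sample satisfies $\mathbb E\,\mathbf y\mathbf y^T=\mathbf W$. Four-wise independence gives $\mathbb Ey_j^4\leqslant3p_j^2$. Thus $n(t)=\mathbb EN_{\mathbf y_U}(t)$ satisfies
$$n(t)\leqslant\mu/a,\qquad\int_0^\infty t\,n(t)\,dt\leqslant\mu/2,\qquad n(t)\leqslant3b\mu/t^4.$$
Lemma 1(a) and Minkowski's inequality give
$$\sqrt{Q(U)}=\big(\mathbb E\|\mathbf A\mathbf y_U\|^2\big)^{1/2}\leqslant\sqrt\alpha\int_0^\infty\sqrt{n(t)}\,dt.$$
The integral over $[0,\sqrt a]$ is at most $\sqrt\mu$, and that over $[\sqrt b,\infty)$ is at most $\sqrt{3\mu}$. By Cauchy–Schwarz, the remaining part is at most
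$$\Big(\int_0^\infty t\,n(t)\,dt\Big)^{1/2}\Big(\int_{\sqrt a}^{\sqrt b}\frac{dt}t\Big)^{1/2}\leqslant\tfrac12\sqrt{\mu\ln(b/a)}.\qquad∎$$

**Lemma 3.** *Let $\mathbf z$ be a trinary vector of cardinality at most $k$, supported on an interval $I$ with $|I|\leqslant kM$, where $M\geqslant1$. Then $\|\mathbf A\mathbf z\|\leqslant\sqrt{\alpha k}\,\big(3+\frac12\sqrt{\ln M}\big)$.*

*Proof.* The solution of $\mathrm{SDP}(k,I)$ has $Q(I)\geqslant\|\mathbf A\mathbf z\|^2$. Apply Lemma 2 with $U=I$, $\mu=k$, $b=1$ and $a=1/M$. ∎

From now on, $\mathbf u$ has cardinality $k$ and $V=h(\mathbf u)$, so that $\|\mathbf A\mathbf u\|^2=kV$. Lemma 3 with $I=\{1,\dots,d\}$ already gives $V\leqslant\psi(d/k)\alpha$.

#### A.2 The Bound in Terms of $k$

Take the solution of $\mathrm{SDP}(k,I)$ with $I=\{1,\dots,d\}$, so that $kV\leqslant Q(I)$. Put
$$\Lambda=\ln(k+3),\qquad B=\Lambda^{2/3},\qquad q=\lceil(\ln k)/B\rceil+1.$$
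Rows of $\mathbf W$ with $p_j=0$ vanish. Divide the other indices into the runs
$$U_s=\{j:e^{-(s+1)B}<p_j\leqslant e^{-sB}\},\qquad s\geqslant0.$$
Apply Lemma 2 to each run with $\mu=\sum_{U_s}p_j$, and add the results:
$$\sum_sQ(U_s)\leqslant\alpha k\big(3+\tfrac12\sqrt B\big)^2.\tag{4}$$

Next we bound the interaction of distant scales. Fix $j$, and let $z_l=W_{jl}$ if $p_l<p_j/k$ and $z_l=0$ otherwise. The constraints in Equation 3 give $\|\mathbf z\|_\infty\leqslant p_j/k$ and $\|\mathbf z\|_1\leqslant kp_j$. Column $j$ of $\mathbf C$ is rounded, so Lemma 1(b) applies with $\mathbf y$ the $j$th coordinate vector:
$$\sum_{l:\,p_l<p_j/k}|C_{jl}W_{jl}|\leqslant\sqrt{C_{jj}\alpha}\;p_j\leqslant\alpha p_j.\tag{5}$$

For $0\leqslant t<q$, let $S_t$ be the union of the runs $U_s$ with $s\equiv t\pmod q$. If $\boldsymbol\xi_j$ is row $j$ of a factor of $\mathbf W$, then $Q(S)=\|\sum_{j\in S}\mathbf a_j\otimes\boldsymbol\xi_j\|^2$. Cauchy–Schwarz therefore gives $Q(I)\leqslant q\sum_tQ(S_t)$.

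If $j\in U_s$ and $l\in U_{s'}$ with $s'\geqslant s+q$, then $p_l<e^{-(q-1)B}p_j\leqslant p_j/k$. So Equation 5 covers every pair from two different runs within one $S_t$. Combining Equations 4 and 5,
$$kV\leqslant q\,\alpha k\Big(\big(3+\tfrac12\sqrt B\big)^2+2\Big).$$
Since $q\leqslant\Lambda^{1/3}+2$,
$$V/\alpha\leqslant(\Lambda^{1/3}+2)\big(\tfrac14\Lambda^{2/3}+3\Lambda^{1/3}+11\big)\leqslant\tfrac14\Lambda+43\Lambda^{2/3}.$$

#### A.3 The Bound in Terms of the Residual Variance

We may assume $V\geqslant C_{11}$, since otherwise $V\leqslant\alpha$. Put $\beta=R_i/(iV)$ and $\Lambda=\ln(\beta+3)$. We have $V\leqslant\operatorname{tr}\mathbf C\leqslant dC_{11}$ and $1<\Lambda\leqslant2d$. Hence the algorithm tries some $\theta$ with
$$\frac V{32\Lambda}<\theta\leqslant\frac V{16\Lambda}.$$
Set $s=i/(12\Lambda)$ and $\tau=s\theta/(4k)$. Write $\mathbf u=\mathbf u_1+\mathbf u_2+\mathbf u_3$, where the three parts are supported on the first $i$ axes, on the other axes with $C_{jj}\geqslant\tau$, and on the remaining axes, respectively.

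Line 1 gives $\|\mathbf A\mathbf u_1\|\leqslant\sqrt{\alpha k}$. The second set of axes is an interval of length at most $R_i/\tau\leqslant kM_0$, where $M_0=1536\Lambda^2e^\Lambda$. Lemma 3 gives
$$\|\mathbf A\mathbf u_2\|\leqslant\sqrt{\alpha k}\,\big(3+\tfrac12\sqrt{\ln M_0}\big).$$

For $\mathbf u_3$, choose a random pool $\mathcal P$. Let $\mathbf z$ be the restriction of $\mathbf u_3$ to $\mathcal P$, and set $y_j=z_j/\pi_j$ on $\mathcal P$ and zero elsewhere. We have $\min\{1,C_{jj}/\theta\}\leqslant\pi_j\leqslant C_{jj}/\theta+1/d$. Together with pairwise independence, this gives
$$\mathbb E|\mathcal P|\leqslant R_i/\theta+1,\qquad\mathbb E\|\mathbf z\|_0\leqslant s/4+1,$$
$$\mathbb E\|\mathbf A(\mathbf y-\mathbf u_3)\|^2=\sum_{j\in\operatorname{supp}\mathbf u_3}(\pi_j^{-1}-1)C_{jj}\leqslant k\theta.$$
By Markov's inequality, some pool has all three quantities at most four times these bounds. For that pool,
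$$|\mathcal P|\leqslant N:=128\Lambda e^\Lambda i,\qquad\|\mathbf z\|_0\leqslant s+4,\qquad\|\mathbf A(\mathbf y-\mathbf u_3)\|\leqslant\sqrt{kV/(4\Lambda)}.$$

The number of trinary vectors on $\mathcal P$ of cardinality at most $s$ is
$$\sum_{0\leqslant t\leqslant s}\binom{|\mathcal P|}t2^t\leqslant\Big(\frac{2N}s\Big)^s\Big(1+\frac sN\Big)^N\leqslant\big(3072e\,\Lambda^2e^\Lambda\big)^s\leqslant e^{12\Lambda s}=e^i.$$
Allowing four more nonzero entries multiplies this count by at most $(2d+1)^4$. Thus line 8 reaches $\mathbf z$, and $\mathbf C\mathbf y$ is rounded.

By Lemma 1(b), the projection of $\mathbf A\mathbf u_3$ onto the span of $\mathbf A\mathbf y$ has length at most $\sqrt{\alpha k}$. The orthogonal component has length at most $\|\mathbf A(\mathbf y-\mathbf u_3)\|$. Adding the bounds for the three parts and dividing by $\sqrt k$,
$$\sqrt V\leqslant\sqrt\alpha\Big(5+\tfrac12\sqrt{\ln M_0}\Big)+\frac{\sqrt V}{2\sqrt\Lambda}.\tag{6}$$
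Now $\sqrt{\ln M_0}=\sqrt\Lambda+O(1)$ and $(1-\frac1{2\sqrt\Lambda})^{-1}\leqslant1+\Lambda^{-1/2}$. Therefore $V/\alpha\leqslant\frac14\Lambda+O(\sqrt\Lambda)$, which gives $V\leqslant\psi(\beta)\alpha$.

#### A.4 The Bound in Terms of the Rank

Let $\mathbf u$ be optimal, and take $\mathbf A$ with $r$ rows. Put $\Lambda=\ln(r+3)$ and $\tau=V/(4\Lambda k)$. The axes with $C_{jj}\geqslant\tau$ form an initial interval, say of length $n$. Since $V=\mathrm{OPT}$, every $\mathbf g\in\mathbb R^r$ satisfies
$$\sum_{j\leqslant n}|\langle\mathbf a_j,\mathbf g\rangle|\leqslant\sqrt{nV}\,\|\mathbf g\|.$$
Averaging over a standard Gaussian $\mathbf g$ gives $n\sqrt{2\tau/\pi}\leqslant\sqrt{nVr}$. Hence $n\leqslant2\pi\Lambda rk\leqslant kM_0$, again with $M_0=1536\Lambda^2e^\Lambda$.

Lemma 3 bounds the part of $\mathbf A\mathbf u$ coming from this interval. The remaining part has norm at most $k\sqrt\tau=\sqrt{kV/(4\Lambda)}$. So Equation 6 holds for this $\Lambda$, and $V\leqslant\psi(r)\alpha$. The running time was established in Section 4. ∎

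### B Proof of Theorem 2

Fix $\kappa<\frac12$ and $0<\delta<\frac12-\kappa$. Let $\varepsilon>0$ be a small constant, and take $\sigma=\varepsilon$. Constants in $O(\varepsilon)$ may depend on $\kappa$, and $o(1)$ refers to $N\to\infty$.

#### B.1 The Instance

Use one level for each integer $j$ such that $s_j=(1+\varepsilon)^j$ lies in $[N^\varepsilon,N^{\kappa-\varepsilon}]$. The number of levels is
$$L=(1+o(1))\frac{(\kappa-2\varepsilon)\ln N}{\ln(1+\varepsilon)}.$$
Kronecker products give Hadamard matrices of all orders $2^a12^b$. Since $\log_212$ is irrational, for large $N$ there is such an order $g_j\in[s_j,(1+\varepsilon)s_j]$.

Assign to level $j$ its own $\lfloor N/(Lg_j)\rfloor$ disjoint blocks of $g_j$ observations. Mix the observations of each block by the Hadamard matrix divided by $\sqrt{g_j}$. This map is orthogonal, so it preserves independent Gaussian components.

Multiply each resulting vector by $\sqrt{\rho s_j}$, and take $D_j=\lceil1/(\rho s_j)\rceil$ copies of it as columns of $\mathbf A$. Uniformly in $j$, we have $D_j\rho s_j=1+o(1)$, and the number of columns is $d\leqslant2N^{1+\kappa-\varepsilon}$. Rounding $\mathbf A$ to polynomial precision makes $\mathbf C$ rational and changes $\sqrt h$ by $o(1)$.

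#### B.2 The Planted Case

Call a block *good* if exactly one of its values $\eta$ is nonzero. This has probability $(1+o(1))\rho g_j$. By the Chernoff bound, with probability $1-o(1)$ every level has $(1+o(1))\rho N/L$ good blocks. The good blocks then give $k=(1+O(\varepsilon))N$ columns.

For each such column, the contribution of $\eta$ to its inner product with $\mathbf v$ has magnitude $\sqrt{(1-\sigma^2)s_j/g_j}=1-O(\varepsilon)$. Let $\mathbf u$ carry the signs of these contributions and be zero elsewhere.

Conditionally on the values $\eta$, the remaining part of $\langle\mathbf A\mathbf u,\mathbf v\rangle$ is a centered Gaussian. Its variance is at most $k\max_jD_j\rho s_j\leqslant2k$. Hence, with probability $1-o(1)$,
$$h(\mathbf u)\geqslant(1-O(\varepsilon))N,\qquad d/k\leqslant N^\kappa.\tag{7}$$

#### B.3 The Null Case

Fix a unit vector $\mathbf x$, and put $\mathbf y=\mathbf A^T\mathbf x$. Its entries are independent standard Gaussians, each scaled by $\sqrt{\rho s_j}$ and repeated $D_j$ times.

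For $\tau>0$, the numbers $t_j=\tau^2/(\rho s_j)$ form a geometric progression. For every real $g$, we therefore have $\sum_jt_j\mathbf 1[t_j\leqslant g^2]\leqslant g^2(1+\varepsilon)/\varepsilon$. Averaging over a standard Gaussian $g$,
$$\mathbb EN_{\mathbf y}(\tau)\leqslant\frac NL\sum_jD_j\Pr[g^2\geqslant t_j]\leqslant\frac B{\tau^2},\qquad B=(1+O(\varepsilon))\frac N{\kappa\ln N}.$$

Let $F_t(\mathbf y)$ be the sum of the $t$ largest magnitudes in $\mathbf y$, divided by $\sqrt t$. That sum is at most $t\tau+\int_\tau^\infty N_{\mathbf y}$. Taking $\tau=\sqrt{B/t}$ gives $\mathbb EF_t(\mathbf y)\leqslant2\sqrt B$.

The function $F_t$ is a norm bounded by the Euclidean norm. It is thus $\sqrt2$-Lipschitz in the underlying independent Gaussians. Gaussian concentration gives
$$\Pr\big[F_t(\mathbf y)>(2+\varepsilon)\sqrt B\big]\leqslant e^{-\varepsilon^2B/4}.$$
Since $n+\ln d=o(B)$, we may take a union bound over all $t\leqslant d$ and over an $\varepsilon$-net of the sphere of size at most $(3/\varepsilon)^n$. For a direction $\mathbf w$ of cardinality $t$, some point $\mathbf x$ of the net satisfies
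$$(1-\varepsilon)\|\mathbf A\mathbf w\|\leqslant\langle\mathbf A\mathbf w,\mathbf x\rangle\leqslant\sqrt t\,F_t(\mathbf A^T\mathbf x).$$
So, with probability $1-o(1)$,
$$\mathrm{OPT}\leqslant(4+O(\varepsilon))\frac N{\kappa\ln N}.\tag{8}$$

#### B.4 The Distinguisher

The variances in Equations 7 and 8 differ by a factor of at least $(1-O(\varepsilon))\frac\kappa4\ln N$. Also, $\ln(d/k)\leqslant\kappa\ln N$ and $\ln d\leqslant(1+\kappa)\ln N$ for large $N$.

For small $\varepsilon$, the first guarantee would make $h(\hat{\mathbf w})$ exceed the bound in Equation 8 in the planted case. The second guarantee would do the same when $\kappa$ is close to $\frac12$, because $\kappa/(4(1+\kappa))\to\frac1{12}$. Comparing $h(\hat{\mathbf w})$ with that bound distinguishes the two cases, contrary to the hypothesis. ∎

### C Proof of Theorem 3

#### C.1 One Test

Write truth values as signs. Let $V_c$ be the set of variables of clause $c$, and write $z^T=\prod_{v\in T}z_v$. We use two finite measure spaces.

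- The space $Y$ consists of the sets $T$ contained in some $V_c$, including $\emptyset$. Its probability measure $\mu$ picks a uniform clause $c$ and then a uniform subset of $V_c$.
- The space $Z$ consists of the pairs $(c,z)$, where $z\in\{\pm1\}^{V_c}$ satisfies $c$. Its measure $\nu$ gives every pair mass $1/m$.

Thus $|Y|+|Z|\leqslant15m$ and $\nu(Z)=7$. For $f:Y\to\mathbb R$, define
$$(Ff)(c,z)=\tfrac18\sum_{T\subseteq V_c}z^Tf(T),$$
and put $\Phi(t)=\max\{t^2-1,0\}$.

**Lemma 4.** *If every assignment violates at least $\gamma m$ clauses, then every $f:Y\to\mathbb R$ satisfies*
$$\int\Phi(Ff)\,d\nu+\gamma\,\mu\{|f|\geqslant22\}\leqslant\int\Phi(f)\,d\mu.$$

*Proof.* Fix $c$, and put $u_z=\frac18\sum_{T\subseteq V_c}z^Tf(T)$ for all eight assignments $z$. Then $f(T)=\sum_zu_zz^T$ and $\sum_zu_z^2=\frac18\sum_Tf(T)^2$. Let
$$\Delta_c=\tfrac18\sum_{T\subseteq V_c}\Phi(f(T))-\sum_{z\text{ satisfies }c}\Phi(u_z).$$
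The difference of the two integrals in the lemma is the average of $\Delta_c$. The function $x\mapsto\max\{x-1,0\}$ is convex and superadditive on $[0,\infty)$, so $\Delta_c\geqslant0$. If $z_0$ is the violating assignment, then $\Phi(t)\geqslant t^2-1$ also gives
$$\Delta_c\geqslant u_{z_0}^2+\sum_{z\ne z_0}\min\{u_z^2,1\}-1.\tag{9}$$

Suppose that $\Delta_c<1$ and that $|f(T)|\geqslant16$ for some $T\subseteq V_c$. Then $|u_z|\geqslant2$ for some $z$. Equation 9 forces $z\ne z_0$ and $\sum_{z'\ne z}u_{z'}^2<1$. Consequently,
$$|f(T)-u_zz^T|<\sqrt7<3\quad\text{for all }T\subseteq V_c,\qquad|u_z|>13.\tag{10}$$

If $|f(\emptyset)|\geqslant16$, assign to each variable $v$ the sign of $f(\emptyset)f(\{v\})$, choosing arbitrarily when the product is zero. By Equation 10, this assignment satisfies every clause with $\Delta_c<1$. The average of $\Delta_c$ is therefore at least $\gamma$.

If $|f(\emptyset)|<16$, consider a clause containing a set $T$ with $|f(T)|\geqslant22$. It has $\Delta_c\geqslant1$, because Equation 10 would make $|f(T)|$ and $|f(\emptyset)|$ differ by less than $6$. Such clauses form a fraction at least $\mu\{|f|\geqslant22\}$ of all clauses. Both cases give the claim. ∎

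#### C.2 Repeating the Test

For $f:Y^L\to\mathbb R$, obtain $f_t$ by applying $F$ in the first $t$ coordinates. It is a function on $Z^t\times Y^{L-t}$, which carries the measure $\omega_t=\nu^t\times\mu^{L-t}$. Let $\|f\|$ denote the norm in $L^2(\mu^L)$.

Suppose that every assignment violates at least $\gamma m$ clauses. Apply Lemma 4 in coordinate $t+1$, integrate over the other coordinates, and sum over $0\leqslant t<L$. The integrals of $\Phi$ telescope, leaving $\gamma\sum_{t<L}\omega_t\{|f_t|\geqslant22\}\leqslant\|f\|^2$. Rescaling $f$ gives
$$\sum_{t<L}\omega_t\{|f_t|\geqslant s\}\leqslant\frac{484\,\|f\|^2}{\gamma s^2}\qquad(s>0).\tag{11}$$

Suppose instead that $z$ is a satisfying assignment, and take $f(T_1,\dots,T_L)=\prod_lz^{T_l}$. This function is symmetric and has norm one. The operator $F$ maps $T\mapsto z^T$ to the indicator of the pairs $(c,z|_{V_c})$. Thus each $f_t$ takes values in $\{-1,0,1\}$ and has support of measure one.

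#### C.3 The Matrix

Let $\mathcal H\subseteq L^2(\mu^L)$ be the subspace of symmetric functions. For $f\in\mathcal H$, the value $f_t(e)$ depends only on the multiset of entries of $e$, which we call its *type*. The type determines $t$, and there are at most $K=\binom{15m+L}L$ types over all $t<L$.

For each type, let $\omega$ be the total measure of its points. Take $\lfloor K\omega\rfloor$ copies of the vector in $\mathcal H$ that represents the functional $f\mapsto f_t(e)$. This gives at most $K\sum_{t<L}7^t\leqslant d$ vectors. Pad with zero vectors to obtain $g_1,\dots,g_d$, and set $C_{jl}=\langle g_j,g_l\rangle/K$.

The indicators of the permutation orbits of $Y^L$ form an orthogonal basis of $\mathcal H$. There are at most $K$ of them, and their squared norms are rational. Each functional is a rational combination of at most $8^L$ evaluations. Hence $\mathbf C$ is rational and computable in time polynomial in $d$.

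In the satisfiable case, put $w_j=\langle g_j,f\rangle$ for the function $f$ above. This vector is trinary. Taking integer parts loses less than one copy per type, so its cardinality is $k\geqslant KL-K$. Also $\|\sum_jw_jg_j\|\geqslant\langle\sum_jw_jg_j,f\rangle=k$. Therefore $h(\mathbf w)\geqslant k/K\geqslant L-1$.

In the other case, let $f\in\mathcal H$ be any unit vector. By Equation 11, the $t$th largest of the numbers $|\langle g_j,f\rangle|$ is at most $\sqrt{484K/(\gamma t)}$. Summing over $t\leqslant k$ shows that every direction of cardinality $k$ satisfies $\|\sum_jw_jg_j\|\leqslant2\sqrt{484Kk/\gamma}$. Thus $\mathrm{OPT}\leqslant1936/\gamma$. ∎

### D Proof of Corollary 2

We may assume $c<1$. The PCP theorem [4] gives a constant $\gamma>0$ and a polynomial-time reduction from 3SAT instances of size $n$ to formulas with $m=n^{O(1)}$ clauses, each on three distinct variables. Satisfiable instances remain satisfiable. For the other instances, every assignment violates at least $\gamma m$ clauses.

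Apply Theorem 3 with $L=\lceil n^{c/2}\rceil$. Then $L\leqslant\ln d=O(L\ln n)$, so $\ln d/\ln\ln d=O(L)$. For large $n$, a ratio $o(\ln d/\ln\ln d)$ separates the values $L-1$ and $1936/\gamma$. This decides 3SAT in time $d^{O(1)}=2^{O(n^{c/2}\ln n)}$, contrary to the assumption. ∎
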